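# Autoencoders Are Weaker than Adversarial Networks: A Computational Gap in the Primal-Dual Relationship

Claude

*Autonomous unpublished manuscript*

## Abstract

Husain, Nock and Williamson asked whether GANs and Wasserstein Autoencoders (WAE) differ in any fundamental way, and showed that their objectives are dual to each other. That duality optimizes over all measurable encoders. We show that it fails as badly as possible once the autoencoder must have polynomial size. Assume that some one-way function resists a statistical zero-knowledge oracle, or that Rudich's super-bits exist. Then a small ReLU generator produces a distribution on which no efficient autoencoder asymptotically improves on a fixed network chosen without reference to the data. This holds for every $f$-divergence regularizer, even when the decoder, the latent dimension and an implicit stochastic encoder are chosen freely. With the Kullback–Leibler regularizer, every near-optimal efficient WAE generates an almost constant grey image, although the true generator is an admissible decoder. We also prove an unconditional exponential lower bound for random generators, and a high-accuracy lower bound assuming only that the polynomial hierarchy does not collapse. Finally, no relativizing proof can derive the separation from one-way functions alone.

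## 1 Introduction

An implicit generative model describes a data distribution $P_X$ as the image $G\#P_Z$ of a simple prior under a network $G$. Adversarial training fits $G$ with the help of a discriminator. Autoencoder training fits it with the help of an encoder $E$, which must map the data to something close to the prior while allowing $G$ to reconstruct them. Husain, Nock and Williamson (2019) related the two approaches by proving
$$f\text{-GAN}\le \text{WAE}$$
for Lipschitz discriminators, with equality for invertible $G$. They offered this as an explanation of why the WAE can approach the sample quality of a GAN, whereas other autoencoders produce blurred samples.

For this relationship to unify the two *models*, and not only their objectives, one needs a positive answer to the following question.

> If a small generator produces $P_X$, does some small autoencoder fit $P_X$?

It is not enough to observe that a generator may be hard to invert. An autoencoder chooses its own decoder, and another generator of the same distribution may be easy to invert. Nor is it enough to observe that some distributions are hard to compress. The latent space may be much larger than the data space, and the encoder may fill it with noise whose density nobody can evaluate. We show that this freedom matters: relative to a suitable oracle, one-way functions exist and yet every generator can be replaced by an efficient, almost perfect autoencoder.

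Nevertheless the answer is negative. An autoencoder that fits a low-entropy distribution reveals that distribution through the *entropy of its codes*. Such entropies can be approximated in statistical zero knowledge (SZK), so a pseudorandom generator that resists SZK has no efficient autoencoder. Our contributions are as follows.

▷ (Theorems 9 and 10) Given such a generator, we construct data on which the $f$-GAN and unrestricted WAE objectives are zero. We determine the limiting loss of the best efficient autoencoder for every $f$ and every fixed weight $\lambda$. It is the largest value that any data distribution can force.

▷ (Theorem 11) On these data, near-optimal efficient WAEs with the Kullback–Leibler regularizer collapse to a constant image. Shrinking the weight to order $1/d$ leaves at least the loss that a variational autoencoder incurs on pure noise. Bidirectional GANs fail as well.

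▷ (Theorems 12, 13 and 14) We give an unconditional exponential version for random generators, a high-accuracy version under $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and the oracle mentioned above.

## 2 Preliminaries

### 2.1 Notation

The data space is $\mathcal X=[-1,1]^d$, and limits are taken as $d\to\infty$. The *cube* is $\{\pm1\}^d$ and $U$ is its uniform distribution. We think of points of the cube as black and white images, and of $0$ as the grey image. Put
$$\rho(x,y)=\|x-y\|_2/\sqrt d,\qquad c=\rho^p,\qquad p\in\{1,2\}.$$
The set of $1$-Lipschitz functions for $\rho$ is $\mathcal H_\rho$, and $\mathcal Y=\mathcal X\cap(\mathbb Z/d)^d$ is a finite grid.

Entropy $H$ is measured in bits, $\mathrm{KL}$ in nats, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We write $\ln^+=\max(\ln,0)$, and $\mathrm{clip}(\cdot,a,b)$ for coordinatewise projection onto $[a,b]$.

The *size* of a Boolean circuit is the bit length of its description, which bounds its number of wires. Circuit families are non-uniform. A ReLU network has *size* $s$ if it has at most $s$ inputs, units and nonzero weights, and its weights and biases are real numbers of absolute value at most $2^s$.

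### 2.2 Background

#### 2.2.1 Probability Discrepancies

**Definition 1 ($f$-divergence).** Let $f:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous, with $f(1)=0$. Put $f_\infty=\lim_{u\to\infty}f(u)/u$. Write $r=dQ/dP$, with $r=\infty$ on a $P$-null set carrying the singular part of $Q$. With the convention $0\cdot\infty=0$,
$$D_f(Q,P)=\int f(r)\,dP+f_\infty\,Q(r=\infty).$$

The choice $f(u)=u\ln u-u+1$ gives $\mathrm{KL}$.

#### 2.2.2 Entropy Tests

**Definition 2 (Entropy test).** For a randomized circuit $C$, let $H_C(x)$ be the entropy of its output on input $x$. For distributions $P,P_0$ on the cube, put
$$\Delta_S(P,P_0)=\max_{\mathrm{size}(C)\le S}\big|\mathbb E_PH_C-\mathbb E_{P_0}H_C\big|.$$

For $g:\{0,1\}^k\to\{\pm1\}^d$, let $P_g$ be the law of $g$ on a uniform seed.

**Assumption 3.** There are polynomial-size circuits $g$, with $k=\lceil\sqrt d\rceil$, such that $\Delta_{S(d)}(P_g,U)\to0$ for every polynomial $S$.

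This follows from either of two existing hypotheses. *Entropy Approximation* is the promise problem of deciding whether a given sampling circuit has entropy at least $j+1$ or at most $j-1$. It lies in SZK (Goldreich, Sahai and Vadhan, 1999), and $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ (Fortnow, 1987; Aiello and Håstad, 1991). *Super-bits* are pseudorandom generators for which no small nondeterministic circuit accepts uniform strings noticeably more often than pseudorandom ones (Rudich, 1997; see also Tzameret and Zhang, 2023).

**Lemma 4.** Assumption 3 holds under either of the following conditions.

1. Some polynomial-time function is one-way against polynomial-size circuits equipped with some oracle that solves Entropy Approximation.
2. Super-bits exist.

(Proof in Appendix, Section A.7.)

### 2.3 Generative Models

#### 2.3.1 Wasserstein Autoencoder

An *autoencoder* $\mathsf A=(P_Z,E,G)$ consists of a prior on a latent space $\mathcal Z$, a Markov kernel $E$ from $\mathcal X$ to $\mathcal Z$, and a measurable decoder $G:\mathcal Z\to\mathcal X$. Throughout,
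$$X\sim P_X,\qquad Z\sim E(X),\qquad Y=G(Z),\qquad Q=\mathrm{law}(Z),\qquad r=dQ/dP_Z.$$

**Definition 5 (WAE; Tolstikhin et al., 2018).** For $\lambda>0$, the loss of $\mathsf A$ is
$$\mathcal L_{c,\lambda f}(P_X;\mathsf A)=\mathbb E\,c(X,Y)+\lambda D_f(Q,P_Z).$$
Its infimum over all kernels $E$, with $P_Z$ and $G$ fixed, is $\mathrm{WAE}_{c,\lambda f}(P_X,G)$.

#### 2.3.2 $f$-Generative Adversarial Network

**Definition 6 ($f$-GAN; Nowozin et al., 2016).** With $^*$ denoting convex conjugation,
$$\mathrm{GAN}_{\lambda f}(P_X,G)=\sup_{h\in\mathcal H_\rho}\big\{\mathbb E_{P_X}h-\mathbb E_{G\#P_Z}(\lambda f)^*(h)\big\}.$$

If $G\#P_Z=P_X$, both objectives vanish. For the WAE, take $E(x)$ to be the conditional law of $z\sim P_Z$ given $G(z)=x$. For the GAN, the inequality $(\lambda f)^*(s)\ge s$ gives the upper bound $0$, and constant discriminators approach it.

## 3 Related Work

The duality of Husain et al. (2019) places no restriction on the encoder. Later statistical analyses, such as Chakraborty and Bartlett (2024), assume that a smooth encoder exists.

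The closest lower bound in machine learning is due to Pareek and Risteski (2021). They show that the posterior of a *given* generator can require a superpolynomial encoder. Their generator applies a one-way permutation to uniform bits, so its output distribution is easy to autoencode with another decoder. Chen, Li, Li and Meka (2022) use pseudorandom generators as neural generators, as we do, to expose a weakness of efficient discriminators. Arora, Risteski and Zhang (2017) show that bounded discriminators can be fooled by poor encoder–decoder pairs. These results do not exclude the existence of a good efficient pair.

The closest work overall is in cryptography. Pseudorandom sources cannot be efficiently compressed, an observation credited to Levin (Goldberg and Sipser, 1991). Lossless autoencoders with negligible error correspond to *invertible samplers* (Ishai et al., 2010) and *pseudorandom encodings* (Agrikola et al., 2020). To our knowledge, the negative results there for randomized encoders rely on forms of extractable one-way functions. These are known from standard assumptions only against adversaries with advice of a length fixed in advance (Bitansky et al., 2014), which does not cover networks of arbitrary polynomial size. We need no extractability, and we exclude every constant improvement over the trivial loss.

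Several of our tools are borrowed. The hashing test adapts the set-size upper bound protocol of Fortnow (1987), in the entropy language of Goldreich and Vadhan (1999). Turning a statistical guarantee of an efficient algorithm into an SZK upper bound is a theme of Drucker (2015). Theorem 12 is in the spirit of Bitansky, Degwekar and Vaikuntanathan (2017), who show that random permutations survive a statistical difference oracle. The oracle of Theorem 14 idealizes the hidden triggers of Sahai and Waters (2014), and its analysis handles advice by the multi-instance method (see Chung et al., 2020).

## 4 Efficient Wasserstein Autoencoders

We measure complexity in a way that does not depend on the architecture. It asks only that circuits can simulate the autoencoder at finite precision.

**Definition 7 (Complexity).** Let $S\ge d$. An autoencoder belongs to $\mathcal A_S$ if there exist

- a measurable map $\kappa:\mathcal Z\to\{0,1\}^N$, with $N\le S$ and $\kappa\#P_Z$ uniform,
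- a set $B\subseteq\mathcal Z$ with $P_Z(B)\le2^{-5d}$,
- a circuit $\hat G:\{0,1\}^N\to\mathcal Y$ and a randomized circuit $\hat E$ with outputs in $\{0,1\}^N$, both of size at most $S$,

such that:

(a) $\|\hat G(\kappa(z))-G(z)\|_\infty\le1/d$ for all $z\notin B$;

(b) for each $x$ in the cube, $\hat E(x)$ and $Z\sim E(x)$ can be coupled so that $\Pr[Z\notin B,\ \hat E(x)\ne\kappa(Z)]\le2^{-5d}$.

A sequence of autoencoders is *efficient* if it lies in $\mathcal A_{S(d)}$ for some polynomial $S$.

Polynomial-size Boolean autoencoders with a uniform prior are efficient. So are neural ones.

**Lemma 8.** Let $P_Z$ be standard Gaussian. Let $E(x)$ be the law of $e(x,\xi)$, where $\xi$ is standard Gaussian. If $e$ and $G$ are ReLU networks of size $s\ge d$, then $(P_Z,E,G)\in\mathcal A_{\mathrm{poly}(s)}$.

(Proof in Appendix, Section A.8.) To state the main result, put
$$V(\lambda,f)=\min_{0\le\theta\le1}\big\{1-\theta+\lambda f(1-\theta)+\lambda\theta f_\infty\big\}.$$
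This is the loss of a trivial strategy. With probability $1-\theta$, ignore the input and decode to grey. With probability $\theta$, copy the input to a remote part of the latent space.

**Theorem 9 ($f$-GAN and WAE separation).** Under Assumption 3, there are polynomial-size ReLU networks $G^\star:\mathbb R^k\to\mathcal X$ and a polynomial $S_0$ with the following property. Let $P_X=G^\star\#\mathcal N(0,I_k)$. For all fixed $f$, $\lambda>0$ and $p\in\{1,2\}$,
$$\mathrm{GAN}_{\lambda f}(P_X,G^\star)=\mathrm{WAE}_{c,\lambda f}(P_X,G^\star)=0,$$
whereas for every polynomial $S\ge S_0$,
$$\lim_{d\to\infty}\ \inf_{\mathsf A\in\mathcal A_{S(d)}}\mathcal L_{c,\lambda f}(P_X;\mathsf A)=V(\lambda,f).$$
Moreover, a single ReLU autoencoder of size $O(d)$ has loss at most $V(\lambda,f)+o(1)$ on every distribution on $\mathcal X$.

**Proof sketch** (the full proof is in Section A.2). Let $G^\star$ apply $g$ to the signs of its input. A typical data point then has probability at least $2^{-k-1}$, so $E(x)\le2^{k+1}Q$. If $Q$ resembles the prior, the codes of a data point must be spread over a set of prior mass $e^{-o(d)}$.

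Reconstruction quality can be tested efficiently. An autoencoder that reconstructs the data therefore also reconstructs uniform noise. But for uniform $x$, the codes that decode to anything correlated with $x$ have prior mass $e^{-\Omega(d)}$. The encoder thus spreads data widely and noise narrowly, and an entropy test detects the difference. ∎

The value $V(\lambda,f)$ is positive unless $f$ is affine. By convexity in $\theta$, it equals $1$, the loss of always decoding to grey, whenever $\lambda(f_\infty-f'(1^-))\ge1$. For $\mathrm{KL}$ and $\chi^2$ this holds at every $\lambda>0$. The lower bound depends only on $P_X$, so no other choice of generator, invertible or not, avoids it.

An average of entropies does not control a general $f$-divergence. The proof therefore rests on the following unconditional statement about the density ratio $r$ itself. For $\Gamma:\{\pm1\}^d\times\mathcal Y\to\{0,1\}$, say that $(x,y)\in\mathcal X^2$ *passes* $\Gamma$ if $x$ is in the cube and $\Gamma(x,y')=1$ for all $y'\in\mathcal Y$ with $\|y'-y\|_\infty\le1/d$.

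**Theorem 10 (Autoencoders yield entropy tests).** There is an absolute constant $K$ such that the following holds. Let $1\le k\le d$ and $0\le t\le d$. Let $P,P_0$ be distributions on the cube, where every atom of $P$ has mass at least $2^{-k}$. Suppose $P_X\ge(1-\eta)P$ with $0\le\eta\le1/2$. Let $\Gamma$ be a circuit of size at most $S$ with
$$\Pr_{x\sim P_0}[\Gamma(x,y)=1]\le e^{-t-3k}\qquad\text{for all }y\in\mathcal Y.$$
Then every $\mathsf A\in\mathcal A_S$ satisfies
$$\Pr\big[(X,Y)\text{ passes }\Gamma,\ r(Z)\le e^t\big]\le2\Delta_{KS^3}(P,P_0)+\eta+7e^{-k}.$$

(Proof in Appendix, Section A.1.) The reference $P_0$ is arbitrary, so hard data need not look like noise. Take any polynomial-size sampler on the cube, with law $P_0$. Under either condition of Lemma 4, its coins can be replaced by pseudorandom ones grown from $k=\lceil\sqrt d\rceil$ bits. This gives an indistinguishable distribution $P_X$. Suppose that all $\rho$-balls of radius $a+1/d$ have $P_0$-mass at most $e^{-4k}$. Theorem 10 with $t=k$ then shows that an efficient autoencoder with bounded $\mathrm{KL}(Q,P_Z)$ almost never reconstructs to within $a$.

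We next describe what the failure looks like.

**Theorem 11 (Collapse).** Let $P_X$ be as in Theorem 9, and consider any efficient sequence of autoencoders.

1. Let $D_f=\mathrm{KL}$ and fix $\lambda>0$. If the loss is at most $1+o(1)$, that is, asymptotically optimal, then
$$\mathbb E_{z\sim P_Z}\,\rho(G(z),0)\to0\qquad\text{and}\qquad\mathrm{GAN}_{\lambda f}(P_X,G)\ge1-o(1).$$
2. Let $D_f=\mathrm{KL}$, $p=2$ and $\lambda=\beta/d$, with $\beta>0$ fixed. The loss is at least $v(\beta)-o(1)$, where
$$v(\beta)=\min_{|y|\le1}\big\{1+y^2-\beta\ln\cosh(2y/\beta)\big\}.$$
3. Let $Z'\sim P_Z$. The total variation distance between the laws of $(X,Z)$ and $(G(Z'),Z')$ tends to $1$.

(Proof in Appendix, Section A.3.) Part 1 exhibits blur with a purely computational cause. It persists with infinite data, exact optimization and a decoder class that contains $G^\star$.

Part 2 corresponds to an unnormalized squared cost. The number $v(\beta)$ is positive, and equals $1$ for $\beta\ge2$. It is Shannon's rate-distortion Lagrangian for a fair sign, which is the optimal value per coordinate of the $\beta$-weighted variational autoencoder objective on pure noise. The WAE omits that objective's mutual information penalty (Hoffman and Johnson, 2016), but an efficient WAE gains nothing from this on our data.

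Part 3 says that the two joint laws which a bidirectional GAN tries to match (Donahue et al., 2017) are asymptotically singular.

## 5 Other Hypotheses and a Barrier

Some hardness assumption is unavoidable. Without one-way functions, efficient samplers have efficient approximate posterior samplers on infinitely many input lengths (Impagliazzo and Luby, 1989), and these serve as encoders. For a structureless generator, however, the separation is unconditional and exponential.

**Theorem 12 (Random generators).** Let $k=o(d)$ and $k/\log d\to\infty$. Choose $g:\{0,1\}^k\to\{\pm1\}^d$ uniformly at random. Allow all circuits to depend on $g$ and to contain $g$-gates. Then
$$\mathbb E_g\,\Delta_{2^{k/10}}(P_g,U)\to0.$$
Consequently, for all but a vanishing fraction of $g$, the conclusions on autoencoders in Theorems 9 and 11 hold for $P_X=P_g$ and the class $\mathcal A_S$ with $S=2^{k/40}$.

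(Proof in Appendix, Section A.4.) At high accuracy, a worst-case hypothesis suffices, and the generator can be very simple. Let $d=8\binom n3$, and read a point of the cube as a set of 3-clauses on $n$ variables. Let $P_{\rm sat}$ be obtained by drawing a uniform assignment and keeping each clause that it satisfies independently with probability $1/2$. Each output coordinate depends on only four random bits.

**Theorem 13 (High accuracy).** Fix $\lambda>0$ and let $D_f$ be $\mathrm{KL}$ or $\mathrm{TV}$. If an efficient sequence of autoencoders has loss at most $2^{-11d}$ on $P_{\rm sat}$ for all large $n$, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, and so the polynomial hierarchy collapses.

(Proof in Appendix, Section A.5.) Finally, one might hope to replace Assumption 3 by the existence of one-way functions. No relativizing argument can do so.

**Theorem 14 (Barrier).** There is an oracle relative to which both of the following hold.

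1. There are efficiently computable permutations of $\{0,1\}^k$ that, for large $k$, no circuit of size $2^{k/10}$ inverts with probability $2^{-k/10}$.
2. Every distribution on a cube sampled by a circuit of size $s$ has a Boolean autoencoder of size $\mathrm{poly}(s)$, with uniform prior, exact reconstruction and $r\le1+O(2^{-s})$.

(Proof in Appendix, Section A.6.)

## 6 Discussion and Conclusion

Under Assumption 3, the primal-dual relationship between GANs and autoencoders does not extend to the distributions that the two models can represent efficiently. Requiring an encoder is a restriction, and its cost can be the entire objective.

The results have three limits. First, Theorem 9 is conditional, as any theorem of its kind must currently be. Second, the hard distributions are pseudorandom, and we make no claim that natural images are hard in this way. Third, the regularizer is a true $f$-divergence, as in the duality theorem. The argument does not apply when it is replaced by the estimate of an efficient latent discriminator. In that setting, Agrikola et al. (2020) obtain positive results from obfuscation and a trusted setup. Whether a separation holds there, without setup and without extractability assumptions, remains open to our knowledge.

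## A Appendix

### A.1 Proof of Theorem 10

We first build a conditional entropy that detects whether any part of a distribution is widely spread.

**Lemma 15.** Let $W$ be a random element of $\mathbb F_2^M$, let $R\subseteq\mathbb F_2^M$, and put $b=\mathbf 1[W\in R]$. Let $\Lambda\in\mathbb F_2^{\ell\times M}$ and $v\in\mathbb F_2^M$ be uniform and independent of each other and of $W$. Define
$$\Psi=H\big(b\langle v,W\rangle\ \big|\ b,\Lambda,v,\Lambda W\big).$$

1. We have $\Psi\le2^{-\ell}|R|$.
2. Let $F\subseteq\{W\in R\}$ be an event such that $(W,\mathbf 1_F)$ is independent of $(\Lambda,v)$. If $\Pr[F,W=w]\le\gamma$ for all $w$, then $\Psi\ge\Pr[F]-2^\ell\gamma$.

**Proof.** The conditioning variables determine the bit, unless $b=1$ and at least two elements of $R$ have hash value $\Lambda W$. Each element of $R$ other than $W$ collides with $W$ with probability $2^{-\ell}$. This proves part 1.

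For part 2, assume $\Pr[F]>0$. Conditioning also on $\mathbf 1_F$ gives
$$\Psi\ge\Pr[F]\cdot H\big(\langle v,W\rangle\mid\Lambda,v,\Lambda W,F\big).$$
Let $\mu$ be the law of $W$ given $F$, $\Lambda$ and $\Lambda W$. Given also $v$, the bit has bias $\hat\mu(v)=\sum_w\mu(w)(-1)^{\langle v,w\rangle}$, and hence entropy at least $1-\hat\mu(v)^2$. By Parseval's identity,
$$\mathbb E_v\hat\mu(v)^2=\sum_w\mu(w)^2\le\max_w\mu(w).$$
Finally,
$$\mathbb E\big[\max_w\mu(w)\,\big|\,F\big]=\mathbb E_\Lambda\sum_{h\in\mathbb F_2^\ell}\ \max_{w:\Lambda w=h}\Pr[W=w\mid F]\le\frac{2^\ell\gamma}{\Pr[F]}.$$
Combining these bounds proves part 2. ∎

We now prove the theorem. For $x$ in the cube, let $W$ consist of $\hat E(x)$ followed by $5d$ fresh uniform bits. Thus $M=N+5d$. Let $\hat G$ ignore the extra bits, and put
$$R_x=\{w:\Gamma(x,\hat G(w))=1\},\qquad\ell=\lceil M-(t+2k)\log_2e\rceil.$$
Since $t+2k\le3d$, we have $0\le\ell\le M$. Let $\Psi(x)$ be the quantity of Lemma 15 for these choices.

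Let $C_2$ be the circuit that on input $x$ samples $(b,\Lambda,v,\Lambda W)$. Let $C_1$ also output $b\langle v,W\rangle$. Both have size at most $KS^3$, and $\Psi=H_{C_1}-H_{C_2}$. Therefore
$$\mathbb E_P\Psi\le\mathbb E_{P_0}\Psi+2\Delta_{KS^3}(P,P_0).\tag{1}$$
The hypothesis on $\Gamma$ gives $\mathbb E_{P_0}|R_x|\le2^Me^{-t-3k}$. By part 1 of the lemma,
$$\mathbb E_{P_0}\Psi\le e^{-k}.\tag{2}$$

Now let $x$ be an atom of $P$. Couple $\hat E(x)$ with $Z\sim E(x)$ as in Definition 7, and define
$$F_x=\big\{Z\notin B,\ \ \hat E(x)=\kappa(Z),\ \ r(Z)\le e^t,\ \ (x,G(Z))\text{ passes }\Gamma\big\}.$$
By Definition 7(a), $F_x\subseteq\{W\in R_x\}$. Since $P_X(\{x\})\ge2^{-k-1}$, we have $E(x)\le2^{k+1}Q$ as measures. If $w'$ denotes the first $N$ bits of $w$, then
$$\Pr[F_x,W=w]\le2^{-5d}\,2^{k+1}\,Q(\kappa=w',\ r\le e^t)\le2^{k+1}e^t2^{-M}.$$
Part 2 of the lemma gives
$$\Psi(x)\ge\Pr[F_x]-2^{k+2}e^{-2k}\ge\Pr[F_x]-4e^{-k}.$$
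Together with (1) and (2), this yields
$$\mathbb E_{x\sim P}\Pr[F_x]\le2\Delta_{KS^3}(P,P_0)+5e^{-k}.$$

Write $P_X=(1-\eta)P+\eta P'$. The event in the theorem can occur in only three further ways:

- $X$ is drawn from $P'$, which has probability $\eta$;
- $Z\in B$ and $r(Z)\le e^t$, which has probability at most $e^tP_Z(B)\le e^d2^{-5d}\le e^{-k}$;
- $Z\notin B$ and $\hat E(X)\ne\kappa(Z)$, which has probability at most $2^{-5d}\le e^{-k}$.

Adding these contributions proves the theorem. The proof is unchanged if all circuits have access to a common oracle. ∎

### A.2 Proof of Theorem 9

**The generator.** Apply $z_j\mapsto\mathrm{clip}(\tfrac12+dz_j,0,1)$ to each of the $k$ inputs. Evaluate the circuit $g$ using $1-u$ for NOT and $\mathrm{ReLU}(u+u'-1)$ for AND. These operations preserve $[0,1]$. Rescaling the outputs to $[-1,1]$ defines $G^\star$.

If $|z_j|\ge1/(2d)$ for all $j$, the output is $g$ applied to the sign bits of $z$. This event is independent of the signs and has probability at least $1-k/d$. Hence $P_X\ge(1-\eta)P_g$ with $\eta=k/d\to0$. Both objectives vanish at $G^\star$ by Section 2.3.

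**Lower bound.** For $\tau>0$, define
$$\sigma_\tau(x,y)=\sum_{j=1}^d\big(\tau x_jy_j-\ln\cosh(\tau y_j)\big).$$

**Lemma 16.** For every efficient sequence of autoencoders and all fixed $\tau,\delta>0$,
$$\Pr\big[\sigma_\tau(X,Y)\ge\ln^+r(Z)+\delta d\big]\to0.$$

**Proof.** We have $\mathbb E_{x\sim U}e^{\sigma_\tau(x,y)}=1$ and $\sigma_\tau\le d\ln2$. Moving $y$ by $1/d$ in the supremum norm changes $\sigma_\tau$ by at most $2\tau$.

For $t\in[0,d]$, let $\Gamma_t$ be a polynomial-size circuit that computes $\sigma_\tau$ to within $1$, and accepts when the result is at least $t+3k+1$. By Markov's inequality, $\Gamma_t$ satisfies the hypothesis of Theorem 10 with $P_0=U$. A pair $(x,y)$ passes $\Gamma_t$ if $x$ is in the cube and $\sigma_\tau(x,y)\ge t+3k+2+2\tau$.

Suppose that $X$ is in the cube and the event in the lemma occurs. Let $t$ be the least multiple of $\delta d/2$ with $t\ge\ln^+r(Z)$. Then $r(Z)\le e^t$ and $\sigma_\tau(X,Y)\ge t+\delta d/2$. In particular $t\le d$. Since $k=o(d)$, the pair passes $\Gamma_t$ for large $d$.

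There are at most $2/\delta+1$ possible values of $t$. For each, Theorem 10 with $P=P_g$ bounds the probability by $o(1)$. Also, $X$ lies outside the cube with probability at most $\eta$. ∎

Fix $a>0$. Since $\ln\cosh u\le u^2/2$, the inequality $\langle x,y\rangle\ge ad$ implies $\sigma_a(x,y)\ge a^2d/2$. Lemma 16 with $\delta=a^2/4$ gives
$$\Pr\big[r(Z)\le d,\ \langle X,Y\rangle\ge ad\big]\to0\qquad\text{for every fixed }a>0.\tag{3}$$
For $x$ in the cube,
$$\rho(x,y)^2=1+\rho(y,0)^2-2\langle x,y\rangle/d.\tag{4}$$
Put $\theta_d=Q(r>d)$ and $\pi_d=P_Z(r>d)$, so that $\pi_d\le1/d$. By (3) and (4),
$$\mathbb E\,c(X,Y)\ge1-\theta_d-o(1).$$

Let $\psi(u,w)=wf(u/w)$ for $w>0$, and $\psi(u,0)=uf_\infty$. This is the closed perspective of $f$, which is lower semicontinuous on $[0,\infty)^2$. The data processing inequality gives
$$D_f(Q,P_Z)\ge\psi(\theta_d,\pi_d)+\psi(1-\theta_d,1-\pi_d).$$
Along any subsequence with $\theta_d\to\theta$, the lower limit of the loss is therefore at least
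$$1-\theta+\lambda\theta f_\infty+\lambda f(1-\theta)\ge V(\lambda,f).$$
Applying this to a sequence of near-minimizers in $\mathcal A_{S(d)}$ proves the lower bound.

**Upper bound.** Let $\theta$ attain the minimum defining $V$. Take $P_Z=\mathcal N(0,I_d)$ and standard Gaussian noise $(\xi_0,\xi)\in\mathbb R\times\mathbb R^d$. If $0<\theta<1$, choose $q$ with $\Pr[\xi_0>q]=\theta$ and put $\omega=\mathrm{clip}(d(\xi_0-q),0,1)$. Otherwise put $\omega=\theta$. Define
$$Z=\xi+d\cdot\mathrm{clip}(X,-\omega,\omega),\qquad G(z)=\mathrm{clip}(z/d,-1,1).$$
These are ReLU networks of size $O(d)$, so Lemma 8 supplies $S_0$.

For any law of $X$ on $\mathcal X$, we have $\rho(X,Y)\le1-\omega+\rho(\xi/d,0)$. Since $\Pr[\omega<1]\le1-\theta+1/d$ and $\mathbb E\rho(\xi/d,0)^2=d^{-2}$, it follows that $\mathbb E\,c(X,Y)\le1-\theta+o(1)$.

When $\omega=0$ we have $Z=\xi$. Hence $r=1-\theta+\theta r'$ for some probability density $r'$ with respect to $P_Z$. Convexity gives $f(r)\le f(1-\theta)+\theta r'f_\infty$, and so $D_f(Q,P_Z)\le f(1-\theta)+\theta f_\infty$. ∎

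### A.3 Proof of Theorem 11

Since $u\ln u\ge-1/e$,
$$\mathbb E\ln^+r(Z)\le\mathrm{KL}(Q,P_Z)+1/e.\tag{5}$$

*Part 1.* The divergence is bounded, so (5) gives $Q(r>d)\to0$. By (3) and (4),
$$\mathbb E\,c(X,Y)\ge\mathbb E\big(1+\rho(Y,0)^2\big)^{p/2}-o(1)\ge1+\tfrac13\mathbb E\rho(Y,0)^2-o(1).$$
A loss of at most $1+o(1)$ thus forces $\mathbb E\rho(Y,0)^2\to0$ and $\mathrm{KL}(Q,P_Z)\to0$. By Pinsker's inequality, $\mathbb E_{P_Z}\rho(G(z),0)\to0$.

Now use the discriminator $h=\rho(\cdot,0)$, which takes values in $[0,1]$ and equals $1$ on the cube. Since $(\lambda f)^*(s)=\lambda(e^{s/\lambda}-1)$, its value in Definition 6 tends to $1$.

*Part 2.* For $x$ in the cube,
$$\rho(x,y)^2+\frac\beta d\,\sigma_{2/\beta}(x,y)=\frac1d\sum_j\big(1+y_j^2-\beta\ln\cosh(2y_j/\beta)\big)\ge v(\beta).$$
By Lemma 16, the nonnegative variable $\rho(X,Y)^2+(\beta/d)\ln^+r(Z)$ is at least $v(\beta)-\beta\delta$ with probability $1-o(1)$. Take expectations, apply (5), and let $\delta\downarrow0$.

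*Part 3.* Consider the set $\{(x,z):x=G(z),\ r(z)\le d\}$. It contains $(G(Z'),Z')$ with probability at least $1-1/d$. By (3) with $a=1$, it contains $(X,Z)$ with probability $o(1)$. ∎

### A.4 Proof of Theorem 12

Put $S=2^{k/10}$. For each $g$, choose a circuit $C$ and a sign $\epsilon$ with
$$\Delta_S(P_g,U)=\epsilon\,(\mathbb E_{P_g}H_C-\mathbb E_UH_C).$$
The pair $(C,\epsilon)$ has entropy at most $S+2$.

Independently of $g$, choose a uniform set $T$ of $m=2^{\lceil k/2\rceil}$ seeds, and a uniform $s\in T$. Let $X_1=g(s)$, and let $X_0\sim U$ be independent of everything else. Given $g$, the law of $X_1$ is $P_g$. Put $J=(C,\epsilon,T,g|_{T^c})$.

Given $(T,g|_{T^c})$, the $m$ values of $g$ on $T$ are independent and uniform. Their conditional mutual informations with $(C,\epsilon)$ therefore sum to at most $S+2$. By Pinsker's and Jensen's inequalities,
$$\mathrm{TV}\big(\mathrm{law}(J,X_1),\mathrm{law}(J,X_0)\big)\le\alpha:=\sqrt{(S+2)/m}=O(2^{-k/5}).\tag{6}$$

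Let $C'$ run $C$, but answer all queries in $T$ by a fixed string. Let $q(J,x)$ be the probability that $C'$ queries $T$ on input $x$. With the same coins, $C$ and $C'$ agree until the first such query, so $q(J,x)$ is also the probability that $C$ queries $T$.

Since $T$ is independent of $(g,C,X_0)$, we have $\mathbb E\,q(J,X_0)\le Sm2^{-k}$. By (6), for both $i=0$ and $i=1$,
$$\mathbb E\,q(J,X_i)\le\bar q:=Sm2^{-k}+\alpha=O(2^{-k/5}).$$
Outputs have at most $S$ bits, and the binary entropy of $u$ is at most $2\sqrt u$. Fano's inequality therefore gives
$$|H_C(x)-H_{C'}(x)|\le Sq(J,x)+2\sqrt{q(J,x)}.$$
Finally, $\epsilon H_{C'}(x)$ is a function of $(J,x)$ with values in $[-S,S]$. Using (6) once more,
$$\mathbb E_g\Delta_S(P_g,U)\le2S\alpha+2\big(S\bar q+2\sqrt{\bar q}\big)=O(2^{-k/10}).$$

By Markov's inequality, $\Delta_S(P_g,U)\le2^{-k/20}$ for all but a vanishing fraction of $g$. Sections A.2 and A.3 use only that $k\to\infty$, that $k=o(d)$, and that the term $\Delta$ in Theorem 10 vanishes. For large $d$, the circuits $\Gamma_t$ have size at most $2^{k/40}$, and $K(2^{k/40})^3\le2^{k/10}$. The remaining claims follow. ∎

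### A.5 Proof of Theorem 13

The bound on the loss implies $\mathrm{TV}(Q,P_Z)=O(2^{-5d})$, by Pinsker's inequality in the case of $\mathrm{KL}$. By Markov's inequality, it also implies
$$\Pr[\|X-Y\|_\infty\ge1/2]\le4d\,2^{-11d}.$$
Let $W$ be $\hat E(X)$ followed by $3d$ fresh bits, and put $M=N+3d$. By Definition 7, there is $\varepsilon=O(2^{-5d})$ such that the law of $W$ is within $\varepsilon$ of uniform in total variation, and
$$\Pr[\operatorname{sign}\hat G(W)\ne X]\le\varepsilon.$$
For any $x$ in the cube, let $R_x=\{w:\operatorname{sign}\hat G(w)=x\}$. Define $\Psi(x)$ by Lemma 15, using the padded output of $\hat E(x)$, the set $R_x$, and $\ell=M-3d$.

If the formula $x$ is unsatisfiable, then $P_{\rm sat}(x)=0$. Thus $\Pr[W\in R_x]\le\varepsilon$, which gives $|R_x|\le2\varepsilon2^M$. Hence
$$\Psi(x)\le2\varepsilon8^d=o(1).$$

If $x$ is satisfiable, then $P_{\rm sat}(x)\ge2^{-n-d}\ge4^{-d}$. Call $w$ *heavy* if $\Pr[W=w]>2^{1-M}$. The variable $W$ is heavy with probability at most $2\varepsilon$. Given $X=x$, let $F$ be the event that $W\in R_x$ and $W$ is not heavy. Then $\Pr[F]\ge1-3\varepsilon4^d$, and $\Pr[F,W=w]\le4^d2^{1-M}$ for all $w$. Hence
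$$\Psi(x)\ge1-3\varepsilon4^d-2^{1-d}=1-o(1).$$

As in Section A.1, $\Psi(x)$ is the difference of the entropies of two sampling circuits. They can be constructed from $x$ in polynomial time with polynomial advice. Take eight independent copies of each, and append four uniform bits to the second. For large $n$, the new difference $8\Psi(x)-4$ is at least $1$ if $x$ is satisfiable, and at most $-1$ otherwise.

This is an instance of Entropy Difference, which lies in SZK (Goldreich and Vadhan, 1999), and hence in $\mathrm{coAM}\subseteq\mathrm{coNP/poly}$ as a promise problem. Thus $\mathrm{3SAT}\in\mathrm{coNP/poly}$. ∎

### A.6 Proof of Theorem 14

**The oracle.** It contains independent uniform permutations $\pi_k$ of $\{0,1\}^k$. It also contains two maps $G_C,E_C$ for each sampling oracle circuit $C$. We call the size $s$ of $C$ their *level*, and define them by induction on the level.

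Let $C$ have output law $P_C$ on $\{\pm1\}^d$, where $d\le s$. Put
$$\tilde P_C=(1-2^{-s})P_C+2^{-s}U.$$
Round the numbers $2^{4s}\tilde P_C(x)$ up or down to integers $n_x$ with sum $2^{4s}$. Note that $n_x\ge2^{2s}$.

Choose $G_C:\{0,1\}^{4s}\to\{\pm1\}^d$ uniformly among the maps with $|G_C^{-1}(x)|=n_x$ for all $x$. For each $x$, choose $E_C(x,\cdot):\{0,1\}^{8s}\to G_C^{-1}(x)$ uniformly among the maps whose fibre sizes differ by at most one. All these choices use fresh randomness.

A query at level $s$ needs at least $4s$ input wires, while $C$ has at most $s$ wires. So $C$ queries only lower levels, and the definition is well founded.

**The autoencoders.** Use the uniform prior, the decoder $G_C$, and the encoder $E_C$ with a uniform second argument. Reconstruction is exact. For $z\in G_C^{-1}(x)$,
$$r(z)\le2^{4s}P_C(x)\big(n_x^{-1}+2^{-8s}\big)\le1+O(2^{-s}).$$
This proves part 2 for every outcome of the random choices.

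**One-wayness.** Fix a large $k$, put $S=\lceil2^{k/10}\rceil$, and fix a circuit $I$ of size at most $S$. Consider a game with $2S$ rounds. In each round, $I$ receives a fresh uniform challenge, and its answer is checked by a query to $\pi_k$. The game is won if every answer is the preimage of its challenge.

We replace the maps at each level $s\ge k$ by a simulator, starting from the highest level that can be queried. For each $C$, the simulator records the codes $z$ seen so far, together with their values $G_C(z)$. It answers repeated queries, and decoder queries at recorded codes, consistently. Other queries are handled as follows.

- For $G_C(z)$, it returns a sample from $\tilde P_C$, obtained by running $C$ on fresh coins or by drawing from $U$.
- For $E_C(x,\cdot)$, it returns each recorded code with value $x$ with probability $2^{-s}$. With the remaining probability, it returns a uniform unrecorded code and records the value $x$ for it.

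A simulated query triggers further queries whose total length is at most a quarter of its own. At every stage of the replacement, the whole game therefore makes at most $T=5S^2$ queries.

To compare the real and simulated answers at level $s$, condition on all permutations and lower levels. By symmetry, given a transcript, the real $G_C$ is uniform among the maps with the prescribed fibre sizes and recorded values. There are three cases.

- A new decoder query returns $x$ with real probability at most $n_x/(2^{4s}-T)$. Its simulated probability is $\tilde P_C(x)$, and $n_x\le(1+2^{-2s})2^{4s}\tilde P_C(x)$.
- A new encoder query returns a given recorded code of value $x$ with real probability at most $\lceil2^{8s}/n_x\rceil/(2^{8s}-T)\le2^{-s}$. Its simulated probability is $2^{-s}$.
- Suppose there are $m$ unrecorded codes. By symmetry, a new encoder query returns each with real probability at most $1/m$. The simulated probability is at least $(1-T2^{-s})/m$.

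In every case, the real probability is at most $1+2T2^{-k}$ times the simulated one. At most $S$ levels are replaced. The real winning probability is therefore at most $(1+2T2^{-k})^{TS}\le2$ times the winning probability in the fully simulated game.

The levels below $k$ and the other permutations are independent of $\pi_k$. The fully simulated game is thus an algorithm making at most $T$ queries to a uniform permutation. Given the earlier rounds, it wins a round with probability at most
$$T2^{-k}+T/(2^k-T)\le3T2^{-k}.$$
Hence the real game is won with probability at most $2(3T2^{-k})^{2S}$.

For an oracle on which $I$ inverts with probability at least $1/S$, the game is won with probability at least $S^{-2S}$. The measure of such oracles is therefore at most
$$2(3TS2^{-k})^{2S}\le2^{1-2S}.$$
There are at most $2^{S+1}$ circuits $I$, and $\sum_k2^{2-S}<\infty$. By the Borel–Cantelli lemma, part 1 holds for almost every oracle. ∎

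### A.7 Proof of Lemma 4

Under condition 1, let a *test* be a polynomial-size circuit with the given oracle. The construction of Håstad et al. (1999) uses the distinguisher as a black box. It yields an oracle-free generator $g$, of any polynomial stretch, that fools all such tests.

Under condition 2, let a *test* be a polynomial-size nondeterministic circuit. Super-bits can be stretched to any polynomial length (Rudich, 1997). In both cases, we obtain $g$ such that every test $T$ satisfies
$$\mathbb E_UT\le\mathbb E_{P_g}T+d^{-\omega(1)}.\tag{7}$$

Let $C$ have polynomial size $S$, and let $\varphi$ be either $H_C$ or $S-H_C$. Running $d$ independent copies of $C$ on $x$ produces entropy $dH_C(x)$. Hence, for each $1\le j\le dS$, there is a test $T_j$ that accepts when $d\varphi(x)\ge j+1$ and rejects when $d\varphi(x)\le j-1$. Under condition 1, it calls the oracle. Under condition 2, it exists because Entropy Approximation and its complement both lie in $\mathrm{AM}\subseteq\mathrm{NP/poly}$.

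The function $d^{-1}\sum_jT_j$ is uniformly within $2/d$ of $\varphi$. Summing (7) gives $\mathbb E_U\varphi\le\mathbb E_{P_g}\varphi+o(1)$. The two choices of $\varphi$ together prove the claim. ∎

### A.8 Proof of Lemma 8

Both networks are $L$-Lipschitz in the supremum norm, with $L=(s2^s)^s$. By hard-wiring rounded weights, they can be evaluated to $b$ bits on polynomially bounded inputs by circuits of size $\mathrm{poly}(s,b)$. The Gaussian distribution function $\Phi$ can also be evaluated in this size, and so can its inverse on $[2^{-b},1-2^{-b}]$.

Put $a=6s+2$ and $J=(2^{-a},1-2^{-a})$. Since $\Phi'\ge\frac12\min(\Phi,1-\Phi)$, the map $\Phi^{-1}$ is $2^{a+1}$-Lipschitz on $J$. Choose $b=\mathrm{poly}(s)$ with $b\ge a$ and $L2^{a+1-b}\le1/(4d)$.

Let $\kappa(z)$ list the first $b$ binary digits of each $\Phi(z_j)$. Then $\kappa\#P_Z$ is uniform. Let $B$ be the set of $z$ for which some $\Phi(z_j)$ lies outside $J$, or within $2^{-a-b}$ of a multiple of $2^{-b}$. We have $P_Z(B)\le4s2^{-a}\le2^{-5d}$.

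Given $\kappa(z)$, let $z^\circ$ be obtained by applying $\Phi^{-1}$ to the midpoints of the corresponding dyadic intervals. For $z\notin B$, we have $\|z^\circ-z\|_\infty\le2^{a+1-b}$. The circuit $\hat G$ evaluates $G(z^\circ)$ to within $1/(4d)$, clips to $\mathcal X$, and rounds to $\mathcal Y$. The total error is at most $1/d$, which proves (a).

The circuit $\hat E$ uses $b'$ random bits per noise coordinate. Couple these bits to $\xi$ as the first $b'$ digits of each $\Phi(\xi_j)$. With probability at least $1-2s2^{-a}\ge1-2^{-5d}$, all the $\Phi(\xi_j)$ lie in $J$. The bits then determine $\xi$ to within $2^{a+1-b'}$.

For a sufficiently large $b'=\mathrm{poly}(s)$, the circuit can therefore compute each $\Phi(e_j(x,\xi))$ with error less than $2^{-a-b}$. It outputs the first $b$ digits of each result. If $Z=e(x,\xi)\notin B$, these digits equal $\kappa(Z)$. This proves (b). ∎
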